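# On the Generator Learnability of Weak and Non-Adaptive Pseudorandom Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how pseudorandom a function $F$ must be for the distribution of $x\|F(x)$, with $x$ uniform, to be hard for generative modelling. Sweke, Seifert, Hangleiter and Eisert used a fully secure pseudorandom function in their quantum/classical learning separation, and conjectured that security against random examples is enough. Our main result is that even security against any polynomial number of non-adaptively *chosen* queries is not enough. Assuming decisional Diffie-Hellman against polynomial-size circuits in a fixed sequence of pairs of safe-prime groups, we construct a non-adaptively secure pseudorandom function whose distribution has an efficient classical generator learner. This is sharp, since security against random examples followed by one chosen query does imply hardness. Under learning with errors, we also give a counterexample to the original conjecture that is secure against quantum adversaries with classical examples, and we refute, without oracles, both versions of a companion conjecture on Boolean functions. Finally, we show that any counterexample with a non-trivial, efficiently samplable codomain yields a weak form of public-key encryption and a hard problem in statistical zero knowledge.

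## 1 Introduction

A generator learner receives samples from an unknown distribution and must return a program that samples from approximately the same distribution. The basic hardness result for this task is due to Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [1]. It says that if $F$ is a pseudorandom function (PRF), then no efficient learner can produce a generator for its *graph*, the distribution of $x\|F(x)$ for uniform $x$. Sweke, Seifert, Hangleiter and Eisert (SSHE) [2] extended this theorem to the total variation distance, and made it the classical half of their separation between quantum and classical generative modelling.

A PRF resists adaptively chosen queries, whereas the learner only sees random examples. SSHE therefore conjectured that a *weak* PRF, which need only look random on random inputs, would suffice. They also conjectured that the graphs of a Boolean concept class are hard to generate whenever the class is hard to PAC learn under the uniform distribution. Both conjectures were proposed as routes to further quantum learning advantages.

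In this work we show that the hypothesis of the hardness theorem can barely be relaxed. Its proof uses random examples and then a single chosen query. Our main result, Theorem 1, is that under a Diffie-Hellman assumption this last query cannot be replaced by any polynomial number of queries chosen in advance. We construct a function whose values on every polynomial-size list of inputs look independent and uniform. Nevertheless, for inverse-polynomial $\epsilon$, a classical algorithm can sample its graph to error $\epsilon$ after seeing $O(1/\epsilon)$ random examples.

Two further results complete the picture. Theorem 2 refutes both conjectures under learning with errors (LWE), with functions that are hard even for quantum algorithms given classical examples. Theorem 3 shows that, under mild conditions on the codomain, every counterexample to the first conjecture implies a form of public-key cryptography.

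The assumptions deserve comment. Theorem 1 uses groups of the same kind as Ref. [2], but its assumption is stronger. The groups are fixed for each security parameter, they come in related pairs, and the adversaries are circuits. Theorem 2 uses LWE with inverse-polynomial noise rate, and gives weak security only. The separation proved in Ref. [2] uses a fully secure PRF and is unaffected.

Several earlier works are close to ours. Pirnay et al. [3] showed that weak PRFs do suffice for the hardness of *density* modelling. Xiao [4] related the hardness of PAC learning to that of generator learning, and studied the limits of this relationship. Chen [5] refuted the conjecture on Boolean functions relative to an oracle for a one-way permutation. We claim no novelty for the failure of that conjecture for classical learners, or for the observation that a random self-reduction gives a generator. The algebraic relations behind the usual self-reductions can be tested non-adaptively, however, and overcoming this is the main difficulty in Theorem 1. Pietrzak [6] used Diffie-Hellman to show that composing non-adaptively secure functions need not give adaptive security. His attacks use a few specially formed inputs, whereas a generator must cover almost the whole domain. Theorem 3 follows the pattern of arguments in Refs. [7, 8, 9].

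Our construction combines several known tools:

- the universally re-randomizable ElGamal ciphertexts of Golle et al. [10];
- the Naor-Reingold function [11] and its key malleability, as exploited by Bellare and Cash [12];
- Stadler's pairs of groups [13];
- a chain of keys, each protecting those before it, as in the learning separations of Refs. [14, 15].

The lattice example builds on Regev's subset sums [16] and the rounding argument of Banerjee, Peikert and Rosen [17].

Section 2 gives the definitions and ends with a precise form of our question. Section 3 answers it. Section 4 treats other primitives, and Section 5 lists open problems.

## 2 Generator Learning and Restricted Pseudorandomness

### 2.1 PAC Learning of Generators

We write $d_{\mathrm{TV}}$ for the total variation distance. A *generator* is a classical circuit with uniformly random input bits, and we identify it with its output distribution.

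**Definition 1 (Efficient GEN-Learner).** An efficient GEN-learner for a distribution class $\mathcal C_n$ is a classical algorithm that receives $n,\epsilon,\delta$ and independent samples from an arbitrary $D\in\mathcal C_n$. It runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, and with probability at least $1-\delta$ it outputs a generator $\Gamma$ with $d_{\mathrm{TV}}(\Gamma,D)\le\epsilon$.

We clock all learners, so that the time bound holds on arbitrary data.

As in Ref. [2], a *keyed collection* consists of efficiently computable functions
$$F_P:\mathcal K_P\times\{0,1\}^n\to\mathcal Y_P\subseteq\{0,1\}^n.$$
The public parameter $P$ is efficiently generated from $1^n$, and keys are efficiently sampled from $\mathcal K_P$. Throughout, we require that $|\mathcal Y_P|\ge2$ and that the uniform distribution on $\mathcal Y_P$ is efficiently samplable. In our constructions $P$ is determined by $n$, and we omit it.

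**Definition 2 (Graph Class).** The graph of a function $f$ on $\{0,1\}^n$ is the distribution $D_f$ of $x\|f(x)$ for uniform $x$. The graph class of a keyed collection, or of a concept class, consists of the graphs of all its members.

Note that $d_{\mathrm{TV}}(D_f,D_{f'})=\Pr_x[f(x)\ne f'(x)]$.

### 2.2 Notions of Security

**Definition 3 (Restricted Pseudorandomness).** Consider polynomial-time adversaries that receive $P$ and try to distinguish $F_P(k,\cdot)$, for uniform $k$, from a uniformly random function into $\mathcal Y_P$. The collection is

- *weak-secure* if adversaries that see the function on uniformly random inputs have negligible advantage;
- *non-adaptively secure* if this holds for adversaries that submit one list of queries and then receive all the answers;
- *one-query-secure* if this holds for adversaries that see random examples and afterwards make one chosen query.

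Each of the last two notions implies the first. The argument of Refs. [1, 2] needs only the third.

**Proposition 1 (Hardness from One Adaptive Query [1, 2]).** The graph class of a one-query-secure collection has no efficient GEN-learner, even for infinitely many $n$.

*Proof.* Run the learner with $\epsilon=\delta=1/10$ on $m$ random examples, and draw $x\|y$ from its generator. Query $x$, and accept if $x$ is new and the answer is $y$. For the keyed function this happens with probability at least $0.9\,(0.9-m2^{-n})$. For a random function it happens with probability at most $1/2$. ∎

The two conjectures of SSHE can now be stated.

**Conjecture 1 ([2]).** The graph class of a weak-secure collection has no efficient GEN-learner, even for infinitely many $n$.

**Conjecture 2 ([2]).** If a Boolean concept class has no efficient classical (quantum) PAC learner from uniform classical examples, then its graph class has no efficient classical (quantum) GEN-learner.

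A negative answer to the following question refutes Conjecture 1 in a strong form.

**Question 1.** Does Proposition 1 remain true for non-adaptively secure collections?

## 3 A Learnable Non-Adaptively Secure Pseudorandom Function

We first construct an auxiliary function that stays pseudorandom when its key is shifted by known amounts. We then use it to answer Question 1.

### 3.1 Cryptographic Primitives

We write $X\approx Y$ if polynomial-size circuits distinguish $X$ from $Y$ with only negligible advantage. The group of quadratic residues modulo a prime $p$ is denoted $\mathrm{QR}_p$.

**Assumption 1 (Decisional Diffie-Hellman in a Pair of Groups).** There is a deterministic polynomial-time algorithm that, for all large $\lambda$, maps $1^\lambda$ to a $\lambda$-bit prime $q$ for which $p=2q+1$ and $p'=2p+1$ are also prime. Moreover, in each of the groups
$$G=\mathrm{QR}_p,\qquad H=\mathrm{QR}_{p'},$$
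with generator $\gamma=4$ and independent uniform exponents $a,b,c$, we have
$$(\gamma^a,\gamma^b,\gamma^{ab})\approx(\gamma^a,\gamma^b,\gamma^c).$$

We call the two generators $g\in G$ and $h\in H$. Since $|G|=q$ and $|H|=p$, elements of $G\subset\mathbb Z_p$ can serve as exponents in $H$.

As $-1$ is a non-residue modulo both $p$ and $p'$, the maps $y\mapsto\min(y,p-y)$ and $y\mapsto\min(y,p'-y)$ are bijections
$$G\to\{1,\dots,q\},\qquad H\to\{1,\dots,p\}.\tag{1}$$
Both are efficiently computable in either direction.

**Lemma 1.** Let $Q$ be polynomial in $\lambda$, and let $y_1,\dots,y_Q$ be independent uniform elements of one of the two groups, with generator $\gamma$. The tuple
$$(\gamma^s,y_1,y_1^s,\dots,y_Q,y_Q^s)$$
is indistinguishable from a uniform tuple of group elements in each of the following cases:

(a) the group is $G$ or $H$, and $s$ is a uniform exponent;

(b) the group is $H$, and $s$ is uniform in $G$.

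*Proof.* Given $\gamma^s$, one obtains a fresh pair $(y,y^s)$ as $(\gamma^r,(\gamma^s)^r)$ for uniform $r$. Part (a) follows by applying Assumption 1 to one pair at a time.

For (b), the same observation and part (a) show that it is enough to prove that $h^s$ is indistinguishable from uniform. Let a circuit $T$ accept $h^c$ with probability $\pi_+$ when $c$ is uniform in $G$, and with probability $\pi_-$ when $c$ is uniform in $-G$. Its advantage is $|\pi_+-\pi_-|/2+O(1/p)$.

Define $\varphi(y)=T(y^r)-T(y^{-r})$, with a fresh uniform $r\in G$ for each evaluation. In terms of the Legendre symbol,
$$\mathbb E\,\varphi(h^c)=(\pi_+-\pi_-)\left(\tfrac cp\right).$$
The statistic $\varphi(h^a)\varphi(h^b)\varphi(h^c)\in\{-1,0,1\}$ therefore has mean $(\pi_+-\pi_-)^3(1-1/p)^2$ when $c=ab$, and mean zero when $c$ is independent. By Assumption 1, $\pi_+-\pi_-$ is negligible. ∎

From now on, for input length $n$, we set
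$$\lambda=\lfloor n^{1/6}\rfloor,\qquad \ell=\lambda+1,\qquad d=\ell+2,\qquad \Lambda=\lambda^2,\qquad t=\Lambda d.$$
Thus $p$ has $\ell$ bits. Products and powers of vectors are taken componentwise. For $u\in G$ and a vector $\rho$ of exponents, $u^\rho$ denotes $(u^{\rho_1},u^{\rho_2},\dots)$.

We need an efficient map $\mathrm{Exp}:H\to\mathbb Z_q^*\times\mathbb Z_q^t$ whose value on a uniform input is indistinguishable from uniform. To obtain one, apply (1) and keep the lowest $\lfloor\lambda/2\rfloor$ bits, which are negligibly far from uniform. Stretch them with a pseudorandom generator, and reduce sufficiently long blocks of the result into the required ranges. Such a generator exists because exponentiation is one-way under Assumption 1, and one-way functions give pseudorandom generators of every polynomial stretch [18].

For $A=(\kappa,a_0,\dots,a_\ell)\in G^d$ and $x\in\{0,1\}^n$, let $w\in\{0,1\}^\ell$ be the binary representation of
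$$\kappa+\sum_{i=1}^n x_i\,\kappa^{i+1}\bmod p,\tag{2}$$
and define
$$R(A,x)=\mathrm{Exp}\big(N_a(w)\big),\qquad N_a(w)=h^{\,a_0\prod_{i=1}^{\ell}a_i^{w_i}}.$$
Here $N_a$ is the Naor-Reingold function. The hash (2) allows the input to be much longer than the key.

**Lemma 2 (Security under Known Shifts).** Let $Q$ be polynomial in $\lambda$. For any distinct $x^{(1)},\dots,x^{(Q)}\in\{0,1\}^n$, any $\Delta^{(1)},\dots,\Delta^{(Q)}\in G^d$, and uniform $A\in G^d$, the tuple
$$\big(R(A\Delta^{(r)},x^{(r)})\big)_{r\le Q}$$
is indistinguishable from uniform.

*Proof.* Write $\Delta^{(r)}=(\theta_r,\Delta_{r,0},\dots,\Delta_{r,\ell})$. The $r$th hash value $w^{(r)}$ is the value at $\kappa$ of the polynomial
$$\theta_rX+\sum_i x_i^{(r)}\theta_r^{\,i+1}X^{i+1}\in\mathbb Z_p[X].$$
Its linear coefficient determines $\theta_r\neq0$, and its other coefficients then determine $x^{(r)}$. The $Q$ polynomials are thus distinct. Hence the $w^{(r)}$ are distinct except with probability at most $Q^2(n+1)/q$. Fix a $\kappa$ for which they are distinct.

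We claim that $(N_a(w^{(r)}))_r$ is indistinguishable from uniform. In hybrid $i\in\{0,\dots,\ell\}$, assign an independent uniform element of $H$ to each length-$i$ prefix of the $w^{(r)}$. The value for $w$ is the element assigned to its prefix, raised to the power $\prod_{i'>i}a_{i'}^{w_{i'}}$.

Hybrid $0$ replaces $h^{a_0}$ by a uniform element. Passing from hybrid $i-1$ to hybrid $i$ replaces at most $Q$ pairs $(y,y^{a_i})$ by uniform pairs. Every step is undetectable by Lemma 1(b), and hybrid $\ell$ is uniform. This proves the claim.

Shifting the key raises $N_a(w^{(r)})$ to the known non-zero power $\Delta_{r,0}\prod_i\Delta_{r,i}^{w_i^{(r)}}$, which permutes $H$. The shifted values are therefore also indistinguishable from uniform. Applying $\mathrm{Exp}$ to each of them completes the proof. ∎

### 3.2 Non-Adaptive Security and Classical Learnability

To motivate the construction, consider the weak PRF $u\mapsto u^s$ on $G$. One example $(u,u^s)$ with $u\ne1$ gives a generator, since one can raise both entries to a random power. But the non-adaptive queries $u$ and $u^2$ expose this relation.

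We will instead put a re-randomized pair $(U,U^s)$ inside the *label*, with coins that are a pseudorandom function of $x$. This creates two problems.

First, the generator must compute these coins, but it cannot be handed their key. If the key could be read from each label, two labels would suffice to distinguish the function from random. We therefore put only an ElGamal encryption of the key $K$ in the label. The input $x$ names the first half $z$ of a ciphertext, and the second half $z^sK$ serves as the key for $R$ at $x$. The generator can sample the two halves together without learning $K$, and Lemma 2 handles the shift $z^s$.

Second, $K$ would now be encrypted with coins derived from $K$ itself. We remove this circularity by dividing the domain into levels of geometrically decreasing weight. Each level has its own key, and its labels encrypt only the keys of lower levels.

Let $\mathrm{lev}_\Lambda(x)$ be the position of the first $1$ among the first $\Lambda-1$ bits of $x$, or $\Lambda$ if there is none. For uniform $x$ and $1\le j\le\Lambda$,
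$$\Pr[\mathrm{lev}_\Lambda(x)\ge j]=2^{1-j},\qquad 2^{-j}\le\Pr[\mathrm{lev}_\Lambda(x)=j]\le2^{1-j}.\tag{3}$$

We *decode* $x$ into its level $j$ and a triple
$$(u,v,z)\in(G\setminus\{1\})\times G^t\times G^d.$$
Each group element is read from a separate block of $3\Lambda$ further bits. The block is reduced into $\{1,\dots,q\}$, or into $\{2,\dots,q\}$ for $u$, and then mapped to $G$ using (1). This takes $O(\lambda^5)$ bits, which is at most $n$ for large $n$.

For uniform $x$, the triple is independent of the level and within distance $(t+d+1)2^{-2\Lambda}$ of uniform. A uniform string with a given decoding can be sampled efficiently, to any exponentially small error.

We view a vector $W\in G^t$ as $\Lambda$ blocks $W_1,\dots,W_\Lambda\in G^d$. We write $W^{<j}$ for the vector in which blocks $j,\dots,\Lambda$ have been replaced by the identity. A key is a pair $k=(s,K)\in\mathbb Z_q\times G^t$. The codomain is $\mathcal Y=G^{2t+2}$, whose elements take $O(\lambda^4)$ bits and are padded to length $n$.

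**Algorithm 1: Evaluation of $F(k,x)$**

1. Decode $x$ into $(j,u,v,z)$.
2. Compute $(\rho_0,\rho)=R(z^sK_j,\,x)\in\mathbb Z_q^*\times\mathbb Z_q^t$.
3. Set $U=u^{\rho_0}$ and $V=v\,u^{\rho}$.
4. Output $(U,\;U^s,\;V,\;V^sK^{<j})$.

We make two claims about this collection.

**Claim 1.** Under Assumption 1, $F$ is non-adaptively secure, even against polynomial-size circuits.

**Claim 2.** For all large $n$, the graph class of $F$ has an efficient GEN-learner. For $\epsilon\ge2^{2-\Lambda}$, the learner uses $\lceil(4/\epsilon)\ln(1/\delta)\rceil$ samples.

Together they answer Question 1.

**Theorem 1 (Non-Adaptive Security Does Not Imply Generative Hardness).** Under Assumption 1, there is a non-adaptively secure keyed collection whose graph class is efficiently classically GEN-learnable for all sufficiently large $n$. The learner succeeds for every key, and uses $O(\epsilon^{-1}\log(1/\delta))$ samples for inverse-polynomial $\epsilon$. In particular, Assumption 1 implies that Conjecture 1 is false.

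It remains to prove the claims.

*Proof (Claim 1).* Fix the adversary's coins so as to preserve its advantage. The groups depend only on $n$, so its queries are now a fixed list of polynomially many strings, which we may take to be distinct. Our reductions receive as advice this list and the discrete logarithms to base $g$ of all group elements decoded from it. The advice has polynomial length and is independent of the key. This is where non-adaptivity is essential.

For $0\le j\le\Lambda$, let $\mathsf H_j$ be the experiment in which queries of level at most $j$ are answered by Algorithm 1, and all other queries receive independent uniform elements of $\mathcal Y$. Then $\mathsf H_\Lambda$ is the real experiment and $\mathsf H_0$ is the ideal one. For $j\geq1$, let $\mathsf H'_j$ be the same as $\mathsf H_j$, except that queries of level $j$ use independent uniform coins $(\rho_0,\rho)$.

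*Step 1: $\mathsf H_j\approx\mathsf H'_j$.* In $\mathsf H_j$, answers above level $j$ are independent of the key. Answers below level $j$ do not involve $K_j$. Answers at level $j$ involve $K_j$ only through the values $R(z^sK_j,x)$.

Fix $s$ and all the other blocks of $K$. The shifts $z^s$ are then fixed, the inputs $x$ are distinct, and $K_j$ is uniform. By Lemma 2, these values may be replaced by uniform ones.

*Step 2: $\mathsf H'_j\approx\mathsf H_{j-1}$.* Each decoded $u$ generates $G$. In $\mathsf H'_j$, the pairs $(U,V)$ at level $j$ are therefore independent and uniform in $(G\setminus\{1\})\times G^t$. Allowing $U=1$ changes the experiment negligibly.

Take a challenge for Lemma 1(a) in $G$. It consists of $g^s$ and pairs $(y,y')$, where either every $y'$ equals $y^s$ or the $y'$ are independent and uniform. Choose $K$ uniformly. For each query of level $j$, arrange $t+1$ unused pairs as $(U,U')$ and $(V,V')$, and answer
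$$(U,\;U',\;V,\;V'K^{<j}).$$
Answer queries above level $j$ uniformly.

For a query below level $j$, the advice allows us to compute $u^s$, $v^s$ and $z^s$ from $g^s$. These values and $K$ suffice to run Algorithm 1, because $U^s=(u^s)^{\rho_0}$ and $V^s=v^s(u^s)^\rho$.

If $y'=y^s$ throughout, this simulates $\mathsf H'_j$ up to negligible error. Otherwise it simulates $\mathsf H_{j-1}$.

There are $2\Lambda$ steps in total. A non-negligible overall advantage would give a non-negligible advantage in one of them, whose index can be included in the advice. ∎

*Proof (Claim 2).* Fix any key. Suppose first that $2^{2-\Lambda}\le\epsilon<1$, and put $J=\lceil\log_2(4/\epsilon)\rceil\le\Lambda$. By (3), a sample has level at least $J$ with probability between $\epsilon/4$ and $\epsilon/2$. Except with probability $\delta$, one of the stated number of samples therefore has level $j^*\ge J$. Its label is
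$$(U,U',V,V')=(U,\;U^s,\;V,\;V^sK^{<j^*}),$$
with $U\ne1$ because $\rho_0\ne0$. The learner outputs the following generator.

**Algorithm 2: Generator built from $(U,U',V,V')$**

1. Draw $j$ from the level distribution. If $j\ge J$, output $0^{2n}$ and stop.
2. Draw uniform $\alpha\in\mathbb Z_q^*$, $\beta\in\mathbb Z_q^t$ and $\tau\in\mathbb Z_q^d$, and set
$$\begin{aligned}(u,u')&=\big(U^\alpha,\;(U')^\alpha\big),\\ (v,v')&=\big(V^{<j}U^\beta,\;(V')^{<j}(U')^\beta\big),\\ (z,z')&=\big(V_jU^\tau,\;V'_j(U')^\tau\big).\end{aligned}$$
3. Draw $x$ uniformly among the strings that decode to $(j,u,v,z)$.
4. Compute $(\rho_0,\rho)=R(z',x)$, and output $x\,\|\,\big(u^{\rho_0},\,(u')^{\rho_0},\,vu^\rho,\,v'(u')^\rho\big)$.

If the algorithm passes its first line, then $j<j^*$, and hence
$$u'=u^s,\qquad v'=v^sK^{<j},\qquad z'=z^sK_j.$$
The last line therefore outputs exactly $x\|F(k,x)$.

Since $U$ generates $G$, the triple $(u,v,z)$ is uniform for each $j$. The bias of the decoding and the use of finitely many fair coins together contribute an error of at most $2^{-\Lambda}$ for large $n$. The generator is thus within distance $\epsilon/2+2^{-\Lambda}\le\epsilon$ of the graph.

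Now suppose that $\epsilon<2^{2-\Lambda}$. Then $q^d\le2^{2\Lambda}=O(\epsilon^{-2})$, so exhaustive search over one block is affordable. Level $\Lambda$ has probability greater than $\epsilon/2$, so the learner can obtain a sample of that level except with probability $\delta/2$. It finds $s$ from $(U,U^s)$ by exhaustive search and decrypts $K_1,\dots,K_{\Lambda-1}$.

It then draws $\lceil\epsilon^{-1}\ln(2q^d/\delta)\rceil$ further samples and searches for a value of $K_\Lambda$ consistent with all of them. By a union bound, except with probability $\delta/2$, every consistent value gives a function that differs from the target on at most an $\epsilon$ fraction of inputs. The learner outputs a generator for the graph of that function. ∎

## 4 On Counterexamples from Alternative Primitives

Assumption 1 fails against quantum computers, so one might hope to rescue the conjectures by asking for hardness against quantum algorithms. Section 4.1 rules this out under LWE. Section 4.2 asks what any counterexample must assume.

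### 4.1 Counterexamples from Learning with Errors

In this subsection $\lambda=\lfloor n^{1/4}\rfloor$ and $M=2^\lambda$.

**Assumption 2 (LWE with Inverse-Polynomial Noise).** Let $s\in\mathbb Z_M^\lambda$ be uniform. For every constant $c>0$, no quantum polynomial-time algorithm distinguishes polynomially many classical samples $(a,\langle a,s\rangle+e)$ from uniform with non-negligible advantage. Here $a$ is uniform, and $e$ is a centred Gaussian of standard deviation $\lambda^{-c}M$, rounded to the nearest integer.

This follows from the worst-case quantum hardness of approximating standard lattice problems within every polynomial factor [16, 19].

For $b\in\mathbb Z_M$, let $[b]_j$ denote its $j$ most significant bits. From disjoint parts of $x\in\{0,1\}^n$, read a level $j=\mathrm{lev}_\lambda(x)$, vectors $a_1,\dots,a_\lambda\in\mathbb Z_M^{\lambda+1}$, and a string $y\in\{0,1\}^\lambda$. For a key $s\in\mathbb Z_M^\lambda$, put $\bar s=(s,1)$ and define
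$$E_s(x)=\text{the first }\lambda\text{ bits of }\ [\langle a_1,\bar s\rangle]_j\,\|\cdots\|\,[\langle a_\lambda,\bar s\rangle]_j .$$
Let $c_s(x)=1$ if the first $j$ bits of $E_s(x)$ and $y$ agree, and $c_s(x)=0$ otherwise. For every $s$, the value $\langle a,\bar s\rangle$ is uniform when $a$ is uniform.

**Theorem 2 (Post-Quantum Counterexamples).** For all large $n$, the graph classes of $\{E_s\}$ and $\{c_s\}$ have efficient classical GEN-learners. Under Assumption 2:

(a) $\{E_s\}$ is weak-secure against quantum adversaries with classical examples;

(b) no efficient quantum algorithm PAC learns $\{c_s\}$ from uniform classical examples with an efficiently evaluable hypothesis.

Hence Assumption 2 implies that Conjecture 1 and both versions of Conjecture 2 are false.

*Proof.* We begin with the learners. Set
$$m=\lambda(\lambda+1)+2\left\lceil\log_2\frac{2\lambda}{\epsilon\delta}\right\rceil,\qquad J=\min\left\{\lambda,\ \left\lceil\log_2\frac{4\lambda^2m}{\epsilon}\right\rceil\right\}.$$
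An example of $E_s$ at level $J$ reveals $[\langle a_1,\bar s\rangle]_J$. So does a positive example of $c_s$ at level $J$. Each event has probability at least $4^{-J}$, and $a_1$ is uniform conditioned on it. By Markov's inequality, $\lceil2m4^J/\delta\rceil$ samples contain $m$ such examples except with probability $\delta/2$. This number of samples is polynomial in $n$, $1/\epsilon$ and $1/\delta$.

Padding the revealed bits with zeros gives pairs $(a^{(i)},b^{(i)})$ for $i\le m$, in which the $a^{(i)}$ are independent and uniform, and
$$\langle a^{(i)},\bar s\rangle-b^{(i)}\in\{0,\dots,2^{\lambda-J}-1\}\pmod M.$$
Let $(a,b)$ be the sum of a uniformly random subset of these pairs. Then $\langle a,\bar s\rangle-b$ is congruent to an integer between $0$ and $B=m(2^{\lambda-J}-1)$.

By the leftover hash lemma [18], a random subset sum of $m$ independent uniform elements of a finite abelian group $\mathbb A$ has expected distance at most $\frac12\sqrt{|\mathbb A|/2^m}$ from uniform. Here this bound is at most $\epsilon\delta/(4\lambda)$. So, except with probability $\delta/2$ over the training data, $a$ is within $\epsilon/(2\lambda)$ of uniform.

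The generator forms $a_1,\dots,a_\lambda$ as independent subset sums, and draws all other bits of $x$ uniformly. It computes the label using the corresponding sums $b_i$ in place of $\langle a_i,\bar s\rangle$. Its string $x$ is within $\epsilon/2$ of uniform. Its label, for either function, is correct unless
$$\big(\langle a_i,\bar s\rangle\bmod 2^{\lambda-j}\big)<B\quad\text{for some }i.$$
This event is empty if $J=\lambda$. Otherwise, by (3), its probability for uniform $x$ is at most
$$\sum_{j=1}^{\lambda}2^{1-j}\,\lambda m\,2^{j-J}=2\lambda^2m\,2^{-J}\le\epsilon/2 .$$
The total error is thus at most $\epsilon$.

For (a), suppose an adversary with $Q=\mathrm{poly}(\lambda)$ examples has inverse-polynomial advantage for infinitely many $n$. Add independent LWE noise $e$ to every inner product before taking its leading bits. At level $j$, this changes those bits with probability at most
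$$\mathbb E|e|/2^{\lambda-j}\le(\lambda^{-c}+2^{-\lambda})2^j.$$
By (3), the whole experiment changes by at most $2Q\lambda^2(\lambda^{-c}+2^{-\lambda})$. For a large enough constant $c$, this is less than half the advantage.

The noisy experiment can be simulated from LWE samples, by appending a uniform coordinate to $a$ and adding it to the second component. Uniform samples instead produce independent uniform labels. These are distributed as the values of a random function unless an input repeats, which has negligible probability. This contradicts Assumption 2.

For (b), note that examples of $c_s$ can be computed from examples of $E_s$. A PAC learner with $\epsilon=\delta=1/10$ mispredicts a fresh example with probability at most $1/5$. Now replace $E_s$ by a random function. A fresh input has level $1$ with probability $1/2$, and unless it has appeared before, its label is then an independent fair bit. The prediction error is therefore at least $1/4-o(1)$. This gap contradicts (a). ∎

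### 4.2 Consequences of an Arbitrary Counterexample

Weak PRFs exist as soon as one-way functions do, yet both of our constructions use assumptions that imply public-key encryption. The next theorem shows that some such consequence is unavoidable.

Let SD be the promise problem of deciding whether two given generators are at distance at most $1/50$ or at least $3/10$. Sahai and Vadhan [20] showed that this problem lies in SZK for any constant thresholds such that the square of the larger exceeds the smaller, as is the case here.

**Theorem 3 (Counterexamples Require Structure).** Suppose that the graph class of a weak-secure collection, with codomain as in Section 2.1, has an efficient GEN-learner for all $n$ in an infinite set $I$. Then:

(a) for every constant $c>0$, there is a public-key bit encryption scheme whose decryption error, and whose advantage against each polynomial-time adversary, are at most $n^{-c}$ for all large $n\in I$;

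(b) SD has no probabilistic polynomial-time algorithm.

*Proof.* For (a), sample $P$ and $k$, and run the learner on examples of $F_P(k,\cdot)$ with $\epsilon=\delta=n^{-c-2}$. The public key consists of $P$ and the resulting generator $\Gamma$, and the secret key is $k$. An encryption of $0$ consists of $n$ samples from $\Gamma$. An encryption of $1$ consists of $n$ uniform elements of $\{0,1\}^n\times\mathcal Y_P$. Decryption returns $0$ exactly when all $n$ pairs lie on the graph, and errs with probability at most $\delta+n\epsilon+2^{-n}$.

Jointly with the public key, an encryption of $0$ is within distance $\delta+n\epsilon$ of $n$ fresh examples. By weak security, this latter experiment is indistinguishable from the one in which the training data and the ciphertext are all uniform. The same is true of the experiment that encrypts $1$. The advantage is therefore at most $\delta+n\epsilon$ plus a negligible term.

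For (b), first observe that two independent keys give functions that differ on at least a third of all inputs, except with negligible probability. Otherwise an adversary could choose its own key and accept if it agrees with at least $0.6n$ of $n$ examples. A random function passes this test with probability $e^{-\Omega(n)}$, so this would break weak security.

Now run the learner on two independent batches of examples, with $\epsilon=\delta=1/100$. If the batches use the same key, the two generators are within distance $1/50$ with probability at least $0.98$. If they use independent keys, the distance is at least $1/3-1/50>3/10$ with probability at least $0.98-o(1)$. In both cases the pair of batches is indistinguishable from uniform data. An efficient algorithm for SD would distinguish the two cases for all large $n\in I$, which is a contradiction. ∎

In particular, Conjecture 1 is true for such collections if every promise problem in SZK can be solved in probabilistic polynomial time.

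## 5 Discussion and Conclusion

Under Assumption 1, the order of an adversary's queries decides whether security guarantees generative hardness. Security against random examples followed by one chosen query does so. Security against any polynomial number of queries chosen in advance, followed by random examples, does not. Under LWE, weak security against quantum adversaries does not suffice either. A quantum learning advantage based on the graph of a weak PRF therefore needs an argument specific to that PRF. Our counterexamples do not exclude such arguments, and they leave several questions open.

1. The proof of Claim 1 takes the discrete logarithms of the queries as advice. Can Theorem 1 be proved from the uniform Diffie-Hellman assumption for random safe primes used in Ref. [2], or from a post-quantum assumption?

2. The chain of keys is the reason why our learner takes about $1/\epsilon$ samples. Under a standard assumption, is there a non-adaptively secure collection whose graph can be learned in time polynomial in $n$ and $\log(1/\epsilon)$?

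3. The labels in Theorem 1 are long enough to contain ciphertexts. Can a non-adaptively secure collection with one-bit outputs have a learnable graph?

4. Theorem 2 concerns adversaries with classical examples. Does pseudorandomness against *quantum* examples guarantee that the graph is hard to generate?
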